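\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Risk}{\mathcal{R}^*}

\begin{document}
\title{A Cubic Law for Lifelong Collaborative Learning\\ with Finite Memory on Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Lifelong collaborative learning asks agents with finite memory to pool a growing stream of data over a network that keeps changing. We determine how fast this can be done for the basic shared task of estimating a Gaussian mean. There are $N$ agents with $k$ bits of memory each. A core of at least $(1-\varepsilon)N$ agents receive one sample per timestamp and hear from one another within every $D$ timestamps. The other agents may be offline or without data. The network is otherwise arbitrary, fixed in advance and unknown to the agents, and agents in contact may exchange unlimited information. We prove that the minimax squared error at time $t$ is $N^{\pm o(1)}\big(t^{-3}+(Nt)^{-1}\big)$ whenever $k$, $D$ and $1/\varepsilon$ are $N^{o(1)}$, provided that $\varepsilon\le 1/4$, $k\ge C\log(Nt)$, $D\ge C\log^2N$ and $t\ge 8D$. In this regime the number of collaborators that an agent can exploit grows as $t^2$, and the centralized rate is reached at time $N^{1/2\pm o(1)}$, although unlimited memory reaches it at time $2D$. The upper bound combines gossip with random polling and also holds for $\varepsilon=0$. The lower bound needs $\varepsilon>0$ and covers all randomized, nonlinear protocols.
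\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{n} agent that learns for a long time cannot keep everything it is told. It must compress its own experience and that of its collaborators into a memory of fixed size. Tang et al.~\cite{tang} formulated this problem as decentralized and lifelong-adaptive collaborative learning: data arrive at every timestamp, the communication graph varies with time, and every memory is finite. Their method, \texttt{DeLAMA}, stores a summary of the agent's own data and recomputes the contribution of its collaborators at each timestamp. This leaves open how much of the collaborators' knowledge a finite memory can accumulate.

The difficulty is double counting. Two agents that meet may already have absorbed the same data by different routes, and a short summary does not say which data. There are three standard responses. (1) \emph{Flooding} keeps a tagged record for every agent. It is as fast as the network allows, but its memory grows linearly with the number of agents $N$. (2) \emph{Gossip} conserves the total weight of each sample~\cite{kempe,boyd,nedic}. It needs little memory, but its speed is governed by a spectral gap. On a binary tree the gap is of order $1/N$, although the diameter is logarithmic. (3) \emph{Polling} floods the records of a few random agents at a time, as in duplicate-insensitive sketches~\cite{cohen,nath,mosk}. It collects only a number of records proportional to the elapsed time.

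We show that these responses are not the best possible, and we find the limit. Suppose that all but a fraction $\varepsilon$ of the agents sample one Gaussian at every timestamp and hear from one another within every $D$ timestamps. When the memory, $D$ and $1/\varepsilon$ are subpolynomial in $N$, and the mild conditions of Corollary~\ref{cor} hold, the optimal squared error at time $t$ is
\[
N^{\pm o(1)}\Big(\frac1{t^3}+\frac1{Nt}\Big).
\]
The three factors of $t$ have separate origins. Each agent has $t$ samples. Gossip blends the data of about $t$ agents into each value. Polling then collects about $t$ such values.

The main work is to prove that there is no fourth factor. We construct a network of pairwise meetings in which every useful message is hidden among recycled decoys. A whole round of network-wide aggregation then reveals about as much as polling $N^{o(1)}$ records. A change of measure shows that repeated rounds only add up, even though each round sees the same agents and can adapt to all earlier results.

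Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:protocol} gives the protocol, and Section~\ref{sec:hard} constructs the hard network. Section~\ref{sec:theory} states the results. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Task Setting}

There are $N\ge2$ agents with distinct identifiers in $\{1,\dots,N^3\}$. They all want to learn the same $\theta\in[-1,1]$. An \emph{environment} specifies the identifiers, the undirected communication graphs $\mathbf C^{(1)},\dots,\mathbf C^{(t)}$, and which agents receive a sample at which timestamp. The samples are independent with law $\mathcal N(\theta,1)$. The environment is not disclosed to the agents, and it does not depend on the samples or on the agents' random choices.

\noindent\textbf{Protocols.} Agent $i$ has a memory $\mathcal M_i\in\{0,1\}^k$, initially zero. Its \emph{state} consists of this memory, its identifier, a private random tape and its own samples so far. Only the memory counts towards $k$. As in~\cite{tang}, messages may travel several hops within a timestamp. Thus at timestamp $\tau$ each agent sees the states of all agents in its connected component of $\mathbf C^{(\tau)}$, rewrites its memory, and outputs an estimate $\hat\theta_i^{(\tau)}$. The agents share a clock and a public random string, and they know all parameters, including the horizon $t$. Computation is unrestricted.

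\noindent\textbf{Connectivity.} Agent $a$ \emph{reaches} agent $b$ during an interval of $r$ timestamps if there are agents $a=a_0,a_1,\dots,a_r=b$ such that $a_{u-1}$ and $a_u$ lie in the same component at the $u$-th of these timestamps. An environment is \emph{$(D,\varepsilon)$-admissible} if it has a \emph{core} $K$ of at least $(1-\varepsilon)N$ agents such that
\begin{itemize}
\item[i)] every core agent receives a sample at every timestamp; and
\item[ii)] every core agent reaches every core agent during every interval of $D$ timestamps.
\end{itemize}
Nothing is assumed about the other agents.

\noindent\textbf{Metric.} We study the minimax risk
\[
\Risk=\inf_{\text{protocol}}\ \sup\ \E\big(\hat\theta_i^{(t)}-\theta\big)^2 ,
\]
where the supremum is over $\theta$, admissible environments and core agents $i$. An isolated agent has risk of order $1/t$, so $1/(t\Risk)$ is the \emph{effective number of collaborators}.

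\subsection{Relations to Previous Task Settings}

Our task is the special case of~\cite{tang} in which all agents solve one regression problem with a constant feature. The memory $(\mathbf A_i,\boldsymbol b_i)$ of \texttt{DeLAMA} then reduces to a count and a sum. The choice of collaborators is trivial and local forgetting plays no role. Any loss therefore comes from combining finite memory with a changing network. Table~\ref{tab} compares the available approaches.

\begin{table}[h]
\centering
\caption{Risk for $t\ge8D$, ignoring factors $N^{o(1)}$, under the assumptions of Corollary~\ref{cor} on $D$ and $\varepsilon$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Approach & Memory in bits & Risk\\
\midrule
No collaboration & $O(\log Nt)$ & $1/t$\\
Polling & $O(\log Nt)$ & $1/t^2+1/(Nt)$\\
Flooding & $O(N\log Nt)$ & $1/(Nt)$\\
\midrule
Theorem~\ref{thm:upper} & $O(\log Nt)$ & $1/t^3+1/(Nt)$\\
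Theorem~\ref{thm:lower}, any protocol & $N^{o(1)}$ & at least $1/t^3+1/(Nt)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Collaboration by Polling Gossip Averages}\label{sec:protocol}

Algorithm~\ref{alg} runs gossip in the background and repeatedly polls the current gossip values of random agents. It does not wait for gossip to converge. Gossip lowers the variance of each value while keeping the influence of all agents balanced, and polling samples these values from the whole network. The protocol does not use the free storage of past samples.

\begin{algorithm}[h]
\caption{Polling gossip averages, with $m$ parallel polls}\label{alg}
\begin{algorithmic}
\STATE \textbf{Local learning.} Let $t_0=\lceil t/2\rceil$. If agent $j$ receives a sample at each of the first $t_0$ timestamps, it stores their mean $x_j$ and sets $(A_j,b_j)=(1,x_j)$. Otherwise it sets $(A_j,b_j)=(0,0)$.
\STATE \textbf{Gossip.} At every later timestamp, each component replaces the pairs of its members by their average.
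\STATE \textbf{Polling.} Let $R=\lfloor t/(2D)\rfloor-1$. Cut the time after $t_0$ into windows of $D$ timestamps.
\FOR{each window $r=1,\dots,R$ and each $u=1,\dots,m$ in parallel}
\STATE Draw a public random ordering of the identifiers.
\STATE Each agent creates a record of its identifier and its current pair.
\STATE At each timestamp, each agent keeps the first record, in this ordering, of those in its component.
\STATE At the end of the window, each agent adds the pair in its record to its totals $(\hat A,\hat b)$.
\ENDFOR
\STATE \textbf{Output.} Core agent $i$ returns $\hat b/\hat A$ if $\hat A\ge mR/4$, and $x_i$ otherwise.
\end{algorithmic}
\end{algorithm}

\section{A Network That Hides Its Messages}\label{sec:hard}

We now describe the random environment behind the lower bound. Every graph in it is a matching, and an edge is called a \emph{meeting}. A \emph{relay} is an agent that receives no samples. A relay is \emph{new} if it has met nobody yet. The parameters $s,h,L,n,M$ and the function $w$ are fixed in Appendix~\ref{app:lower}.

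\subsection{Tournaments and Copy Trees}

In a \emph{tournament}, a list of agents meet in pairs according to a fixed balanced binary tree, and the first agent of each pair continues. The last remaining agent meets a new relay, called the \emph{collector}.

In a \emph{copy tree}, an agent meets a new relay, then each of the two meets another new relay, and so on for $h$ timestamps. The $2^h$ resulting states, indexed by addresses in $\{0,1\}^h$, form a \emph{bundle}. A \emph{read} of the bundle chooses a uniformly random address and uses the agent at that address.

We schedule only the meetings on the paths to addresses that are read, which costs at most $h$ relays per read. The state at an address depends only on the meetings along its own path. Omitting the other meetings therefore changes nothing, and the state does not reveal how often its bundle is read.

\subsection{The Decoy Forest}

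The \emph{decoy forest} consists of one complete binary tree of height $L$ and, for each $0\le j<L$, of $2s$ complete binary \emph{pool trees} of height $j$. It has
\[
n_0=2^L+2s(2^L-1)
\]
leaves. Each leaf is given an input agent, which starts a copy tree. Every node will produce a bundle, and all nodes of the same height use the same timestamps. Denote the root bundles of the pool trees of height $j$ by $U^j_{a,b}$, with $1\le a\le s$ and $b\in\{0,1\}$.

A node of height $j+1$ has $s$ slots and makes the following choices independently of all other nodes.
\begin{itemize}
\item[i)] It assigns the bundles of its two children to two distinct, uniformly random slots.
\item[ii)] To every other slot $a$ it assigns the decoy $U^j_{a,J_a}$, where the $J_a$ are independent fair bits.
\item[iii)] It reads each slot once and holds a tournament among these $s$ agents. The collector starts a copy tree, which gives the bundle of the node.
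\end{itemize}
Finally, all $2sL+1$ root bundles are read once and enter a tournament. The state of its collector is the \emph{output} of the forest. Every input agent reaches this collector.

\subsection{The Lifelong Environment}

There are $n$ \emph{clusters} of $M$ agents, each with a leader. All cluster members receive a sample at every timestamp. The remaining agents are relays. Cluster $g$ has a hidden weight $w(v_g)\in(0,1]$, where $v_1=0$ and $v_2,\dots,v_n$ are independent and uniform on $[0,1]$. The weights do not change with time, and the clusters of weight one form the core.

Time is divided into periods of $\lfloor D/2\rfloor$ timestamps. Period $r$ has four steps, followed by idle time.
\begin{itemize}
\item[1)] The members of each cluster reach their leader along a fixed tree. The leader meets a new relay, which starts a copy tree.
\item[2)] Each leaf of a new decoy forest independently draws a cluster, with probability proportional to its weight. It obtains its input agent by reading that cluster's bundle.
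\item[3)] The forest is run and produces an output $O_r$.
\item[4)] The final collector spreads its state to $n$ relays by repeated doubling with new relays. Each of these meets one leader, and each leader reaches its cluster along a fixed tree.
\end{itemize}
No relay is used in two periods. Note that steps 1) and 4) treat all clusters alike, whatever their weights and however often they are drawn.

\section{Theoretical Analysis}\label{sec:theory}

Throughout, $c$ and $C$ are positive absolute constants, and $\log$ is the binary logarithm.

\noindent\textbf{What finite memory can achieve.} The first result holds on every admissible environment, without assumptions on mixing or on the stability of links.

\begin{theorem}\label{thm:upper}
Let $0\le\varepsilon\le1/4$, $t\ge8D$ and $k\ge C\log(Nt)$. A finite-precision version of Algorithm~\ref{alg} gives
\[
\Risk\le C\left(\frac1{Nt}+\frac{D^3\log N\,\log(Nt)}{k\,t^3}\right).
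\]
\end{theorem}

Theorem~\ref{thm:upper} shows that $O(\log Nt)$ bits attain the centralized rate $1/(Nt)$ as soon as $t\ge C\sqrt{ND^3\log N}$. See Appendix~\ref{app:upper} for the proof.

\noindent\textbf{What no protocol can achieve.} The second result allows arbitrary nonlinear and randomized rules, and unlimited communication in each meeting.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1/4$, $k\ge1$ and $t\ge D\ge C\log^2N$. Then
\[
\Risk\ge c\left(\frac1{Nt}+\frac{\varepsilon^3D^2}{k^2\,t^3}\,2^{-C\sqrt{\log N}}\right).
\]
This remains true if every communication graph is required to be a matching.
\end{theorem}

Theorem~\ref{thm:lower} shows that a small flooding time does not make collaboration fast. For example, let $D$ and $1/\varepsilon$ be $N^{o(1)}$. Attaining the centralized rate at a time $t=N^{o(1)}$ then requires $N^{1/2-o(1)}$ bits per agent. See Appendices~\ref{app:forest} and~\ref{app:lower} for the proof.

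\noindent\textbf{The cubic law.} The two bounds match when the parameters are subpolynomial.

\begin{corollary}\label{cor}
Let $k$, $D$ and $1/\varepsilon$ be $N^{o(1)}$, with $\varepsilon\le1/4$, $k\ge C\log(Nt)$, $D\ge C\log^2N$ and $t\ge8D$. Then
\[
\Risk=N^{\pm o(1)}\Big(\frac1{t^3}+\frac1{Nt}\Big).
\]
Equivalently, the effective number of collaborators is $N^{\pm o(1)}\min\{t^2,N\}$.
\end{corollary}

\section{Related Work}\label{sec:related}

\subsection{Gossip and Decentralized Learning}

Gossip averaging~\cite{kempe,boyd,nedic} underlies most decentralized learning methods. The time they need to match a centralized learner is usually bounded in terms of a spectral gap~\cite{pu,koloskova}. Carpentiero et al.~\cite{carpentiero} study a limit on decentralized decisions that comes from propagation delays. Both ingredients of Algorithm~\ref{alg} are classical: polling is min-wise sampling~\cite{cohen,nath,mosk}, and entropy is a known potential for averaging processes~\cite{aldous}.

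Our analysis differs in two ways: i) the guarantee depends on the flooding time alone and uses gossip long before it has mixed; and ii) the lower bound is due to memory, and persists long after all data could have arrived.

\subsection{Aggregation in Dynamic and Unreliable Networks}

Flooding time is the standard parameter for computation in dynamic networks~\cite{klo}. Jahja and Yu~\cite{jahja} aggregate in sublinear time when a connected subgraph stays fixed for long intervals. The closest lower bounds are those of Kuhn and Oshman~\cite{ko} for directed networks, and of Chen, Yu, Zhao and Gibbons~\cite{chen} and Zhao, Yu and Chen~\cite{zhao} for networks with crash failures. They show that computing a sum of worst-case inputs, exactly or very accurately, can take polynomially many rounds of short messages. Square-root thresholds already appear there.

Our setting differs in two ways: i) no link is assumed to persist; and ii) the goal is statistical. A learner may discard or reweight most of the inputs, so hardness of the sum does not by itself imply a polynomial loss in risk.

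\subsection{Double Counting in Fusion and Social Learning}

Covariance intersection~\cite{julier} copes with unknown common information by being conservative, and other fusion rules track part of the correlations~\cite{radtke}. Dasaratha and He~\cite{dasaratha} show that unobserved common predecessors can destroy almost all information when Bayesian agents pass on only their beliefs. Our pool trees play the role of such predecessors. Feldman et al.~\cite{mud} separate streaming from unordered merging for certain promise problems.

Our lower bound differs in two ways: i) the agents may design their memories freely; and ii) the core stays connected in both directions throughout, so the protocol receives feedback.

\subsection{Estimation under Information Constraints}

Barnes, Han and \"Ozg\"ur~\cite{barnes} bound the Fisher information of $k$-bit messages, and Braverman, Garg and Woodruff~\cite{bgw} bound the memory needed to estimate the bias of a coin from a stream. The first step of Lemma~\ref{lem:step} is the usual information argument for the index problem; see~\cite{bjks} for the general method. Hiding an input among look-alikes is also the idea behind privacy amplification by shuffling~\cite{clones}.

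Our proof adds two ingredients: i) a moment inequality that survives logarithmically many merges; and ii) a change of measure that turns a shift of $\theta$ into a reweighting of the clusters.

\section{Conclusion}\label{sec:conclusion}

We determined, up to factors $N^{o(1)}$, the rate at which agents with subpolynomial memory can learn a shared mean on a changing network with a well-connected core. The error falls as $t^{-3}$ until it meets the centralized rate, and polling gossip averages attains this.

Three questions remain open. The lower bound uses agents outside the core, including relays without data, so we do not know whether Algorithm~\ref{alg} is optimal for $\varepsilon=0$. The two theorems differ in their powers of $k$ and $D$, which matters when these are polynomial in $N$. Finally, we have not treated agents with different tasks.

\appendices
\section{Proofs and Analysis}

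\subsection{Analysis of Theorem~\ref{thm:upper}}\label{app:upper}

We first use exact arithmetic. Fix a core agent $i$. Since $t\ge8D$, we have $R\ge t/(4D)$, and windows $1,\dots,R+1$ all end by time $t$.

At the start of window $r$, agent $a$ holds $\sum_jP^r_{aj}(A_j,b_j)$, where $P^r$ is a doubly stochastic matrix determined by the environment. Let $H_r\supseteq K$ be the set of agents that reach $i$ during window $r$. In poll $(r,u)$, agent $i$ obtains the pair of an agent $a_{r,u}$ that is uniform on $H_r$. These agents are independent of each other and of the samples.

\begin{lemma}\label{lem:entropy}
For every agent $j$,
\[
\sum_{r=1}^R\max_{a\in H_r}P^r_{aj}\le\frac{2R}{|K|}+8D\ln N .
\]
\end{lemma}

\begin{proof}
Follow column $j$ of the gossip matrix through time. It is a probability vector $p$ on the agents. At timestamp $\tau$, each entry $p_a$ is replaced by the mean $\bar p_a$ of its component. The entropy of $p$ grows by
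\[
\Delta_\tau=\sum_ap_a\ln\frac{p_a}{\bar p_a}\ \ge\ \sum_a\big(\sqrt{p_a}-\sqrt{\bar p_a}\big)^2 ,
\]
where we used $\ln x\ge2(1-x^{-1/2})$. In particular $\sum_\tau\Delta_\tau\le\ln N$.

Let $a\in H_r$. Choose a core agent $b$ whose entry is at most $1/|K|$ at the end of window $r+1$. Agent $a$ reaches $i$ in window $r$, and $i$ reaches $b$ in window $r+1$. Along this path, the square root of the current entry changes by at most $\sqrt{\Delta_\tau}$ at timestamp $\tau$. By Cauchy--Schwarz,
\[
P^r_{aj}\le\frac2{|K|}+4D\sum_{\tau\text{ in windows }r,\,r+1}\Delta_\tau .
\]
Summing over $r$ counts each $\Delta_\tau$ at most twice.
\end{proof}

\noindent\textbf{Variance of the output.} Put $y_j=\sum_{r,u}P^r_{a_{r,u},j}$, so that $(\hat A,\hat b)=\sum_jy_j(A_j,b_j)$. The columns of $P^r$ sum to one, so $\E y_j\le mR/|K|$. Also $\sum_jy_j=mR$. Therefore $\sum_j(\E y_j)^2\le(mR)^2/|K|$. By independence and Lemma~\ref{lem:entropy},
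\[
\sum_j\operatorname{Var}y_j\le\frac m{|K|}\sum_j\sum_r\sum_{a\in H_r}(P^r_{aj})^2
\le\frac m{|K|}\sum_j\sum_r\max_{a\in H_r}P^r_{aj}
\le\frac{mN}{|K|}\Big(\frac{2R}{|K|}+8D\ln N\Big).
\]
Given the polls, $\hat b/\hat A$ is unbiased with variance $\sum_jA_jy_j^2/(t_0\hat A^2)$. Since $|K|\ge3N/4$,
\[
\E\Big[\big(\hat b/\hat A-\theta\big)^2\,\mathbf 1\{\hat A\ge mR/5\}\Big]\le\frac Ct\Big(\frac1N+\frac{D\ln N}{mR^2}\Big).
\]

Each poll adds to $\hat A$ a variable in $[0,1]$ with mean at least $1-(N-|K|)/|K|\ge2/3$. Hoeffding's inequality gives $\Pr(\hat A<mR/3)\le e^{-2mR/9}\le C/(mR)^2$. This event is independent of the samples, so falling back on $x_i$ adds at most $C/(tm^2R^2)$. The total risk is at most
\begin{equation}\label{eq:upper}
C\Big(\frac1{Nt}+\frac{D^3\ln N}{m\,t^3}\Big).
\end{equation}

\noindent\textbf{Finite precision.} Clip each sample to $[-B,B]$ with $B=(Nt)^3$, and round every stored number to precision $(Nt)^{-10}$. For $m\le(Nt)^2$, the protocol then uses $O(m\log(Nt))$ bits.

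Clipping moves each $x_j$ by $O(1/B)$ in $L^2$, and the output is a convex combination of the $x_j$ with weights independent of the samples. Averaging does not enlarge the largest rounding error, so each polled pair has rounding error $O(t(Nt)^{-10})$. The rounded $\hat A$ is still independent of the samples. It passes the final test when $\hat A\ge mR/3$ and fails it when $\hat A<mR/5$, so the estimates above apply. When it passes, rounding moves the ratio by $O(Bt(Nt)^{-10})$. These effects add $O(1/(Nt))$ to \eqref{eq:upper}.

Taking $m=\min\{\lfloor k/(C\log(Nt))\rfloor,(Nt)^2\}$ proves Theorem~\ref{thm:upper}. \hfill$\square$

\subsection{Analysis of the Decoy Forest}\label{app:forest}

We analyze an \emph{idealized process}. In it, all copy trees are complete, identifiers are independent and uniform, and a read simply copies the state at its address. The protocol is extended arbitrarily to meetings of equal identifiers. We condition on the public random string throughout. Fix an integer $q\ge2$ and let
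\[
s=2k\cdot36^q .
\]

The first lemma treats one node. Adding two independent centered variables normally multiplies the variance by two. After the decoys are mixed in, the $q$-th moment grows only by a constant factor, however large $q$ is.

\begin{lemma}\label{lem:step}
Let $V_1,V_2$ and $U=(U_{a,b})_{a\le s,\,b\in\{0,1\}}$ be i.i.d.\ with law $Q$. Let $(I_1,I_2)$ be a uniform pair of distinct slots, let $J_1,\dots,J_s$ be fair bits, and let $\rho$ be any further random variable, all independent. Put $z_{I_1}=V_1$, $z_{I_2}=V_2$, and $z_a=U_{a,J_a}$ in the other slots. Let $Y=(\varphi(z,\rho),\rho)$, where $\varphi$ takes values in $\{0,1\}^k$. Then every $\psi\in L^q(Q)$ with mean zero satisfies
\[
\big\|\E[\psi(V_1)+\psi(V_2)\mid Y,U]\big\|_q\le e^{5/q}\|\psi\|_q .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one child is hidden.} Condition on $(I_2,V_2)$. We show that the law of $(V_1,(Y,U))$ is within total variation $\eta=6^{-q}$ of the product of its marginals.

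For $a\ne I_2$, let $W_a(v)$ be the law of $\varphi$ given $(U,\rho)$ when slot $a$ holds $v$, slot $I_2$ holds $V_2$, and all other slots hold random decoys. The map $W_a$ does not depend on $(U_{a,0},U_{a,1})$.

Consider the experiment in which every slot except $I_2$ holds a decoy. The bits $J_a$ are independent, so $\sum_{a\ne I_2}I(J_a;\varphi\mid U,\rho)\le k\ln2$. Pinsker's inequality gives
\[
I(J_a;\varphi\mid U,\rho)\ge\tfrac12\E\,\TV\big(W_a(U_{a,0}),W_a(U_{a,1})\big)^2 .
\]
Let $V'$ be an independent copy of $V_1$. Given $W_a$, the pairs $(U_{a,0},U_{a,1})$ and $(V_1,V')$ have the same law. Hence
\[
\frac1{s-1}\sum_{a\ne I_2}\E\,\TV\big(W_a(V_1),W_a(V')\big)\le\sqrt{\frac{2k\ln2}{s-1}}\le\eta .
\]
Putting $V'$ instead of $V_1$ into slot $I_1$ produces exactly the product law, which proves the claim. The same holds with the two children exchanged.

\emph{Step 2: separate the tails.} Normalize $\|\psi\|_q=1$. Let $B=\{|\psi|\le2\}$, so that $Q(B^c)\le2^{-q}$. Let $\mu=\E[\psi\mid B]$. Since $\psi$ has mean zero, $|\mu|\le2/(2^q-1)\le2/3$. Write
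\[
\psi=\zeta+\chi+\mu\mathbf 1_B,\qquad \zeta=\psi\mathbf 1_{B^c},\qquad \chi=(\psi-\mu)\mathbf 1_B .
\]
Then $|\chi|\le3$ and $\E\chi=0$. Let $\tilde V_l$ equal $V_l$ if $V_l\notin B$, and a fixed symbol otherwise. Put $\mathcal G=\sigma(Y,U,\tilde V_1,\tilde V_2)$ and $\beta_l=\E[\chi(V_l)\mid\mathcal G]$.

We can write $\beta_1=\mathbf 1_B(V_1)f(Y,U,\tilde V_2)$ for some function $f$. Step 1 gives
\begin{equation}\label{eq:beta}
\E\big[|\beta_1|\,\big|\,\tilde V_2\big]=\E\big[\chi(V_1)\operatorname{sign}f(Y,U,\tilde V_2)\,\big|\,\tilde V_2\big]\le6\eta ,
\end{equation}
because the integrand is bounded by $3$ and has mean zero under the product law. The symmetric bound holds for $\beta_2$.

\emph{Step 3: the $q$-th moment.} Let $T=\zeta(V_1)+\zeta(V_2)+\beta_1+\beta_2$. We split $\E|T|^q$ into four events.
\begin{itemize}
\item If $V_1,V_2\in B$, then $|T|^q\le6^{q-1}(|\beta_1|+|\beta_2|)$. By \eqref{eq:beta} this event contributes at most $2$.
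\item If $V_1\in B$ and $V_2\notin B$, then $|\zeta(V_2)|>2$ and $|\beta_1|\le3$. By convexity,
\[
|T|^q\le|\zeta(V_2)|^q\big(1+|\beta_1|/2\big)^q\le|\zeta(V_2)|^q\big(1+(5/2)^q|\beta_1|/3\big).
\]
By \eqref{eq:beta} this event contributes at most $1+2(5/12)^q\le1.35$. So does the symmetric event.
\item If $V_1,V_2\notin B$, independence bounds the contribution by $2^{q-1}\cdot2\cdot2^{-q}=1$.
\end{itemize}
Thus $\E|T|^q\le5.7\le e^2$. Now $\E[\psi(V_1)+\psi(V_2)\mid\mathcal G]$ differs from $T$ by at most $2|\mu|\le3/q$, and conditioning on $(Y,U)$ contracts $L^q$. The norm in the lemma is therefore at most $e^{2/q}+3/q\le e^{5/q}$.
\end{proof}

The second lemma treats the whole forest. Its bound depends on the number of inputs only through $L$.

\begin{lemma}\label{lem:forest}
Suppose that the states of the input agents are a fixed function of i.i.d.\ variables $X_1,\dots,X_{n_0}$, independent of the forest's own randomness. Let $O$ be the output. For every bounded $\psi$ with $\E\psi(X_1)=0$,
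\[
\Big\|\E\Big[\sum_{x=1}^{n_0}\psi(X_x)\,\Big|\,O\Big]\Big\|_2\le\Gamma\|\psi\|_\infty,
\qquad \Gamma^2=(2sL+1)\,e^{10L/q}.
\]
\end{lemma}

\begin{proof}
For a node $v$, let $Z_v$ be its bundle and let $S_v$ be the sum of $\psi(X_x)$ over the leaves below it. Let $\mathcal U_j$ be the $\sigma$-field generated by the root bundles of the pool trees of height less than $j$.

A subtree of height $j$ depends on the rest of the forest only through $\mathcal U_j$. So, given $\mathcal U_j$, the subtrees of height $j$ are i.i.d., whether they belong to pool trees or not. Hence there is one $\mathcal U_j$-dependent function $\psi_j$ such that
\[
\psi_j(Z_v)=\E[S_v\mid Z_v,\mathcal U_j]
\]
for all nodes $v$ of height $j$. It has mean zero given $\mathcal U_j$.

Let $v$ have height $j+1$ and children $v',v''$. Given $\mathcal U_j$, the subtrees of $v'$ and $v''$, the pool trees of height $j$, and the random choices at $v$ are independent. Therefore
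\[
\psi_{j+1}(Z_v)=\E\big[\psi_j(Z_{v'})+\psi_j(Z_{v''})\mid Z_v,\mathcal U_{j+1}\big].
\]
Apply Lemma~\ref{lem:step} conditionally on $\mathcal U_j$, with $Q$ the law of a bundle of height $j$. Here $\varphi$ is the memory of the collector of $v$. The variable $\rho$ consists of the addresses that $v$ reads and the identifiers and tapes of its collector and its copy tree. Since relays have no samples, $Z_v$ is a function of $(\varphi,\rho)$. By induction,
\[
\|\psi_j(Z_v)\|_q\le e^{5j/q}\|\psi\|_\infty .
\]

Let $\mathcal F$ be generated by all root bundles, and let $v$ be a root of height $j$. Given $(Z_v,\mathcal U_j)$, the tree of $v$ is independent of the other root bundles, because higher trees use it only through $Z_v$. Thus $\E[S_v\mid\mathcal F]=\psi_j(Z_v)$.

These $2sL+1$ variables are orthogonal. Those of equal height $j$ are independent and centered given $\mathcal U_j$, and those of smaller height are $\mathcal U_j$-measurable. Their sum therefore has $L^2$ norm at most $\Gamma\|\psi\|_\infty$. Finally, $O$ is a function of the root bundles and of independent randomness.
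\end{proof}

\subsection{Analysis of Theorem~\ref{thm:lower}}\label{app:lower}

There are at most $Nt$ samples, so the standard two-point bound gives $\Risk\ge c/(Nt)$ on any admissible environment. One such environment made of matchings repeatedly gathers and broadcasts along a binary tree. It remains to prove the second term.

\noindent\textbf{Parameters.} Put $\ell=\log N$. Let $R=\lceil t/\lfloor D/2\rfloor\rceil\le4t/D$ be the number of periods. We may assume, for a large constant $C_1$, that
\begin{equation}\label{eq:regime}
\varepsilon^3N\ge k^2R^2\,2^{C_1\sqrt\ell}.
\end{equation}
Otherwise the second term of the theorem is at most a constant times the first. In particular $N$ is large. For a large constant $C_2$, chosen before $C_1$, set
\[
q=\lceil\sqrt\ell\,\rceil,\qquad s=2k\cdot36^q,\qquad h=\lceil4\ell\rceil,\qquad
M=\Big\lceil\frac{C_2Rs\ell^2}{\varepsilon}\Big\rceil,\qquad n=\Big\lceil\frac{(1-\varepsilon/2)N}{M}\Big\rceil .
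\]
By \eqref{eq:regime}, $sM\le\varepsilon N/4$. Hence $n\ge s$, and the number $N-nM$ of relays lies between $\varepsilon N/4$ and $\varepsilon N/2$.

Let $L$ be the least integer for which $n_0\ge3n\ell$. Increasing $L\ge1$ by one at most triples $n_0$, so $n_0\le9n\ell$ and $L\le2\ell$. It follows that $\Gamma^2\le k\,2^{C\sqrt\ell}$. The weight function is
\[
w(v)=\exp\big(-\lambda\max\{v-1+2\alpha,\,0\}\big),\qquad \alpha=\frac{\varepsilon}{200},\qquad\lambda=\frac{5\ln N}{\alpha}.
\]
Thus $w(v)=1$ for $v\le1-2\alpha$, and $w(v)\le N^{-5}$ for $v\ge1-\alpha$.

\noindent\textbf{The environment is admissible with high probability.} The four steps of a period take $O(\ell^2)$ timestamps, so they fit into $\lfloor D/2\rfloor$. A period uses $O(n_0sh)=O(ns\ell^2)$ relays. For large $C_2$, all periods together use at most $\varepsilon N/4$ relays, and there are at most $N$ reads in total. Unused relays stay isolated and are given unused identifiers. Consider four bad events.
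\begin{itemize}
\i\tem[] \vspace{-\baselineskip}
\item Two agents that are used have the same identifier. This has probability at most $1/N$.
\item Two reads of one bundle have the same address. This has probability at most $N^22^{-h}\le1/N$.
\item Some cluster of weight one is not drawn in some period. This has probability at most $nRe^{-n_0/n}\le1/N$.
\item More than $\varepsilon n/2$ clusters have weight below one. By Markov's inequality this has probability at most $1/50$.
\end{itemize}
Call the environment \emph{valid} if none of them occurs. This has probability at least $0.95$.

In a valid environment, the real execution coincides with the idealized process. The clusters of weight one contain at least $(1-\varepsilon)N$ agents, and these agents reach one another in every complete period. Every interval of $D$ timestamps contains a complete period. So a valid environment is $(D,\varepsilon)$-admissible, and cluster $1$ lies in its core.

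\noindent\textbf{Two hypotheses.} We work in the idealized process and compare $\theta=0$ with $\theta=\delta$, where
\[
\delta=\frac{\gamma}{\sqrt{Mt}},\qquad\gamma=\frac{\alpha}{200\,\Gamma\sqrt R\,\ell^{3/2}} .
\]
Let $\Xi_g$ consist of the identifiers, tapes and all $Mt$ samples of cluster $g$. Let $G$ consist of the identifiers and tapes of all relays in steps 1) and 4) of all periods. The states in cluster $g$ are functions of $\Xi_g$, $G$ and the outputs produced so far. The same is true of the bundle of cluster $g$. So any estimate made in cluster $1$ is a function of the \emph{view}
\[
(\Xi_1,\,G,\,O_1,O_2,\dots),
\]
which lists the at most $R$ outputs produced by time $t$.

Let $Q_\theta$ be the law of $\Xi_g$, and let $\Lambda=dQ_\delta/dQ_0$. Under either hypothesis, $\ln\Lambda(\Xi_g)$ is Gaussian with mean $\pm\gamma^2/2$ and variance $\gamma^2$. So, with probability at least $1-1/N$,
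\begin{equation}\label{eq:typical}
|\ln\Lambda(\Xi_g)|\le\kappa:=4\gamma\sqrt\ell\le\alpha\qquad\text{for all }g .
\end{equation}
We pass between the hypotheses through four laws of the view. Cluster $1$ has weight one in all of them.
\begin{center}
\begin{tabular}{cccc}
\toprule
Law & Law of $\Xi_1$ & Law of $\Xi_g$, $g\ge2$ & Weight of cluster $g\ge2$\\
\midrule
$\mathbb P_0$ & $Q_0$ & $Q_0$ & $w(v_g)$\\
$\mathbb P'$ & $Q_0$ & $Q_0$ & $w\big(v_g/\Lambda(\Xi_g)\big)$\\
$\mathbb P''$ & $Q_0$ & $Q_\delta$ & $w(v_g)$\\
$\mathbb P_\delta$ & $Q_\delta$ & $Q_\delta$ & $w(v_g)$\\
\bottomrule
\end{tabular}
\end{center}
The weights in $\mathbb P'$ depend on the samples; this law is only a device of the proof. The last step is immediate: $\TV(\mathbb P'',\mathbb P_\delta)\le\TV(Q_0,Q_\delta)\le\gamma/2$.

\noindent\textbf{A shift of $\theta$ is a reweighting.} We show that $\TV(\mathbb P',\mathbb P'')\le2/N$. Let $g\ge2$, and take densities with respect to the product of $Q_0$ and Lebesgue measure on $[0,\infty)$.
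\begin{itemize}
\item Under $\mathbb P'$, the pair $\big(\Xi_g,v_g/\Lambda(\Xi_g)\big)$ has density $\Lambda(\xi)\mathbf 1\{v\le1/\Lambda(\xi)\}$ at $(\xi,v)$.
\item Under $\mathbb P''$, the pair $(\Xi_g,v_g)$ has density $\Lambda(\xi)\mathbf 1\{v\le1\}$.
\end{itemize}
Couple the two pairs, independently for each $g$, so that they are equal on the set where both densities are positive. When they differ, the first has $v>1$ and the second has $v>1/\Lambda(\xi)$. If \eqref{eq:typical} holds under $\mathbb P''$, then $1/\Lambda(\xi)\ge1-\alpha$. So each cluster is either identical in the two processes, including its weight, or has weight at most $N^{-5}$ in both.

The total weight is at least one. In each process, a draw therefore hits a non-identical cluster with probability at most $N^{-4}$. Conditionally on not doing so, it has the same law in both processes. There are at most $N$ draws. Except with probability $2N^{-3}$, they can all be coupled to agree and to hit only identical clusters. With the remaining randomness shared, the outputs then agree, by induction over the periods.

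\noindent\textbf{A reweighting is hard to detect.} We show that $\TV(\mathbb P_0,\mathbb P')\le1/5+1/N$. Condition on $G$ and on all $(\Xi_g,v_g)$, which have the same law in both processes, and assume \eqref{eq:typical}. Write $w_g$ and $w_g'$ for the two weights of cluster $g$. Since $\ln w$ is $\lambda$-Lipschitz,
\[
|\ln w_g'-\ln w_g|\le\lambda(e^\kappa-1)\le2\lambda\kappa .
\]
For $u\in[0,1]$, consider the process in which clusters are drawn with probabilities $\pi_u(g)\propto w_g^{1-u}(w_g')^u$. The score $\psi_u(g)=\partial_u\ln\pi_u(g)$ has mean zero under $\pi_u$, and $|\psi_u|\le4\lambda\kappa$.

Given $O_1,\dots,O_{r-1}$, all cluster bundles of period $r$ are fixed. The inputs of the forest are then a fixed function of i.i.d.\ pairs $X_x=(g_x,\text{address})$, with $g_x\sim\pi_u$. The conditional law of $O_r$ is a finite mixture over these pairs, and its score is
\[
\E\Big[\sum_x\psi_u(g_x)\,\Big|\,O_1,\dots,O_r\Big].
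\]
By Lemma~\ref{lem:forest}, this score has second moment at most $(4\lambda\kappa\Gamma)^2$. The scores of successive periods are martingale differences. So the whole sequence of outputs has Fisher information $\mathcal I(u)\le R(4\lambda\kappa\Gamma)^2$. The total variation between $u=0$ and $u=1$ is at most
\[
\frac12\int_0^1\sqrt{\mathcal I(u)}\,du\le2\lambda\kappa\Gamma\sqrt R=\frac{\ln N}{5\ell}\le\frac15 .
\]

\noindent\textbf{Completing the proof.} For large $N$, the three steps give $\TV(\mathbb P_0,\mathbb P_\delta)\le1/4$. This holds for every value of the public string. Let $i$ be an agent of cluster $1$. For one of the two values of $\theta$, the idealized process has $|\hat\theta_i^{(t)}-\theta|\ge\delta/2$ with probability at least $3/8$.

Under both hypotheses the environment is independent of the samples, the tapes and the public string, and it is valid with probability at least $0.95$. Hence there is a fixed valid environment on which this error has probability at least $0.3$. On it,
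\[
\E\big(\hat\theta_i^{(t)}-\theta\big)^2\ge c\,\delta^2\ge\frac{c\,\varepsilon^2}{\Gamma^2R\,\ell^3Mt}\ge\frac{c\,\varepsilon^3}{\Gamma^2s\,\ell^5R^2\,t}\ge\frac{c\,\varepsilon^3D^2}{k^2\,t^3}\,2^{-C\sqrt{\log N}} .
\]
This proves Theorem~\ref{thm:lower}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{tang} S. Tang, R. Ye, C. Xu, X. Dong, S. Chen, and Y. Wang, ``Decentralized and lifelong-adaptive multi-agent collaborative learning,'' arXiv:2403.06535, 2024.
\bibitem{kempe} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{FOCS}, 2003.
\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, 2009.
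\bibitem{cohen} E. Cohen, ``Size-estimation framework with applications to transitive closure and reachability,'' \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem{nath} S. Nath, P. B. Gibbons, S. Seshan, and Z. R. Anderson, ``Synopsis diffusion for robust aggregation in sensor networks,'' in \emph{SenSys}, 2004.
\bibitem{mosk} D. Mosk-Aoyama and D. Shah, ``Fast distributed algorithms for computing separable functions,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{pu} S. Pu, A. Olshevsky, and I. C. Paschalidis, ``A sharp estimate on the transient time of distributed stochastic gradient descent,'' \emph{IEEE Trans. Autom. Control}, 2022.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.
\bibitem{carpentiero} M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
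\bibitem{aldous} D. Aldous and D. Lanoue, ``A lecture on the averaging process,'' \emph{Probability Surveys}, 2012.
\bibitem{klo} F. Kuhn, N. Lynch, and R. Oshman, ``Distributed computation in dynamic networks,'' in \emph{STOC}, 2010.
\bibitem{jahja} I. Jahja and H. Yu, ``Sublinear algorithms in $T$-interval dynamic networks,'' in \emph{SPAA}, 2020.
\bibitem{ko} F. Kuhn and R. Oshman, ``The complexity of data aggregation in directed networks,'' in \emph{DISC}, 2011.
\bibitem{chen} B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons, ``The cost of fault tolerance in multi-party communication complexity,'' \emph{J. ACM}, 2014.
\bibitem{zhao} Y. Zhao, H. Yu, and B. Chen, ``Near-optimal communication-time tradeoff in fault-tolerant computation of aggregate functions,'' in \emph{PODC}, 2014.
\bibitem{julier} S. J. Julier and J. K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{American Control Conference}, 1997.
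\bibitem{radtke} S. Radtke, B. Noack, and U. D. Hanebeck, ``Fully decentralized estimation using square-root decompositions,'' in \emph{FUSION}, 2020.
\bibitem{dasaratha} K. Dasaratha and K. He, ``Aggregative efficiency of Bayesian learning in networks,'' arXiv:1911.10116.
\bibitem{mud} J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina, ``On the complexity of processing massive, unordered, distributed data,'' arXiv:cs/0611108.
\bibitem{barnes} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{bgw} M. Braverman, S. Garg, and D. P. Woodruff, ``The coin problem with applications to data streams,'' in \emph{FOCS}, 2020.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, 2004.
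\bibitem{clones} V. Feldman, A. McMillan, and K. Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' in \emph{FOCS}, 2021.
\end{thebibliography}

\end{document}
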